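# Completeness of Optimism for Online Convex Optimization in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which characteristic terms can replace the number of rounds $T$ in the dynamic regret bound $O(\sqrt{(1+P_T)T})$, where $P_T$ is the path length of the reference strategies. We prove that an additive term works on all bounded closed convex sets in a Hilbert space if and only if it satisfies one inequality, which involves two losses and one line segment. The equivalence loses only an absolute constant and needs no smoothness. We then solve the inequality. Up to a constant, every such term dominates a prediction error built from a predicted direction and two conjugate Young functions, and every such error is attainable. For linear losses it is attained by Optimistic Greedy Projection with a line search. The family contains new terms that stay bounded while the squared and Huber errors of all vector predictions grow linearly. Finally, on a fixed domain in $\mathbb R^d$, we characterize the terms for the faster polynomial rates as well, with no logarithmic loss.

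## 1 Introduction

We work with the Online Convex Optimization (OCO) game in a real Hilbert space $H$. A *loss* is a continuous convex function on a convex set $X\subset H$. Strategies lie in a closed convex set $C\subset X$ of diameter $\rho\in(0,\infty)$. In round $t$ the player picks $x_t\in C$ and then sees a loss $\varphi_t$. For reference strategies $z_t\in C$, the dynamic regret and the path length (Zinkevich, 2003) are
$$\operatorname{regret}(z_1,\dots,z_T)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t),\qquad P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$

For Lipschitz losses, Ader attains the minimax rate $O(\sqrt{(1+P_T)T})$ (Zhang et al., 2018). Later work replaces $T$ by a *characteristic term* that is small in benign environments. Zhao et al. (2020, 2024) and Yu and Zhao (2026) use the gradient variation of Chiang et al. (2012). Scroccaro et al. (2022) and Mhaisen and Iosifidis (2025) use prediction errors, following Rakhlin and Sridharan (2013). Meng and Liu (2022) give three terms: a squared prediction error $M_T$, a Huber version $\widetilde M_T$ based on Flaspohler et al. (2021), and a subgradient variation $V_T$ accompanied by a movement term $D_T$. They contend that optimism is what produces such terms, and they call for a unified theory on that basis.

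Each of these results shows that one particular term is sufficient. We ask for all the terms, and whether all of them come from optimism. General achievability conditions are known, but they involve $T$-round sequential complexities or the existence of a Burkholder function (Foster et al., 2015, 2018), and they do not list the terms.

To make the question precise, call a pair $(\mathcal F,\psi)$ a *forecast* if $\mathcal F$ is a nonempty set of losses and $\psi:\mathcal F\to[0,\infty)$ is an arbitrary function. We do not assume that $\psi$ is a distance to a prediction. Fix a collection $\mathscr S$ of forecasts, normalized so that $\psi\leqslant1$. Before round $t$ the environment shows any $(\mathcal F_t,\psi_t)\in\mathscr S$, with repetitions allowed, and it must then choose $\varphi_t\in\mathcal F_t$. The characteristic term of $\mathscr S$ is
$$\Psi_T=1+\sum_{t=1}^T\psi_t(\varphi_t).$$
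We say that $\mathscr S$ is *admissible with constant $\kappa$* if, for every $C\subset X$ as above, some player guarantees
$$\operatorname{regret}(z_1,\dots,z_T)\leqslant\kappa\sqrt{\rho(\rho+2P_T)\Psi_T}\tag{1}$$
for all $T$, all environments and all reference strategies.

Our contributions are the following.

- We show that admissibility is equivalent to a *two-loss test*: if $\varphi_1$ rises with slope $a$ on a segment where $\varphi_2$ falls with slope $b$, then $\psi(\varphi_1)/a+\psi(\varphi_2)/b\gtrsim a+b$ (Theorem 4). The test determines the best $\kappa$ up to an absolute constant in every dimension.
- We find all solutions of the test (Theorem 6). Each one dominates the error of a prediction for the *direction* of the gradient. In this sense optimism is complete.
- A particular domain may allow more terms and faster rates. For every compact convex $C\subset\mathbb R^d$ and every $q\geqslant1$, we characterize the terms for which $O\big((1+P_T)^{q/(q+1)}\Psi_T^{1/(q+1)}\big)$ is attainable (Theorem 7).

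Our final algorithms need no knowledge of $T$, $P_T$ or $\Psi_T$, and their bounds contain no logarithms. Proofs are in the appendices.

## 2 Optimistic Algorithms

This section gives two algorithms with a fixed step size. The first handles every forecast that passes the test. The second is explicit and uses one subgradient per round.

### 2.1 Optimistic Proximal Point

Two losses $\varphi_1,\varphi_2$ *conflict with slopes* $a,b>0$ if there is a segment $\{x+sv:0\leqslant s\leqslant l\}\subset X$, with $\|v\|=1$ and $l>0$, on which $\varphi_1(x+sv)-as$ is nondecreasing and $\varphi_2(x+sv)+bs$ is nonincreasing. We say that $\psi$ *passes the two-loss test* if
$$\frac{\psi(\varphi_1)}a+\frac{\psi(\varphi_2)}b\geqslant a+b\tag{2}$$
whenever $\varphi_1,\varphi_2\in\mathcal F$ conflict with slopes $a,b$.

The next lemma turns this pairwise, one-dimensional condition into a single point that is good for all losses at once.

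**Lemma 1.** *Let $\psi$ pass the two-loss test. For all $\widetilde x\in C$ and $\eta>0$ there is $x\in C$ such that*
$$\varphi(x)\leqslant\min_{y\in C}\Big\{\varphi(y)+\frac{\|y-\widetilde x\|^2}{2\eta}\Big\}+2\eta\,\psi(\varphi),\qquad\forall\varphi\in\mathcal F.\tag{3}$$

Write $\operatorname{Opt}_t(\widetilde x,\eta)$ for such a point when the forecast is $(\mathcal F_t,\psi_t)$. Optimistic Proximal Point (OPP) starts at any $\widetilde x_1\in C$ and iterates
$$x_t=\operatorname{Opt}_t(\widetilde x_t,\eta),\qquad\widetilde x_{t+1}=\arg\min_{y\in C}\Big\{\varphi_t(y)+\frac{\|y-\widetilde x_t\|^2}{2\eta}\Big\}.$$

**Lemma 2.** *If every $\psi_t$ passes the two-loss test, then OPP satisfies*
$$\operatorname{regret}(z_1,\dots,z_T)\leqslant\frac{\rho(\rho+2P_T)}{2\eta}+2\eta\sum_{t=1}^T\psi_t(\varphi_t).$$

**Remark.** The proximal update is standard (see Campolongo and Orabona, 2021), and playing a point that is good for every outcome goes back to Vovk (1998). The new part is that (2) guarantees such a point. For nonsmooth losses the obstacle is that (2) is not preserved when gradients are averaged. We instead average the pairs $(1/\|\nabla\varphi\|,\nabla\varphi/\|\nabla\varphi\|)$, in which the condition becomes convex.

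### 2.2 Optimistic Greedy Projection with a Predicted Direction

A *Young function* is a convex function $\Upsilon:[0,\infty)\to[0,\infty)$ with $\Upsilon(0)=0$. Its conjugate is $\Upsilon^*(\alpha)=\sup_{r\geqslant0}\{r\alpha-\Upsilon(r)\}\in[0,\infty]$. For a unit vector $u$, define the *Young error* by $\omega_{u,\Upsilon}(0)=0$ and
$$\omega_{u,\Upsilon}(g)=\|g\|\left[\Upsilon(\|g\|)+\Upsilon^*\Big(\big\|\tfrac g{\|g\|}-u\big\|^2\Big)\right].\tag{4}$$
The first summand charges for the size of $g$, and the second for its angle to $u$. Writing $\nu=g/\|g\|$, we have the following examples.

| $\Upsilon(r)$ | $\omega_{u,\Upsilon}(g)$ |
|---|---|
| $4r$ | $4\lVert g\rVert^2$ |
| $4(r-R)_+$ | $4\lVert g\rVert(\lVert g\rVert-R)_++2R(\lVert g\rVert-\langle g,u\rangle)$ |
| $\varepsilon^2r$ | $\varepsilon^2\lVert g\rVert^2$ if $\lVert\nu-u\rVert\leqslant\varepsilon$, and $\infty$ otherwise |
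| $r^2/2$ | $\frac12\lVert g\rVert^3+\frac12\lVert g\rVert\lVert\nu-u\rVert^4$ |

The second row is at most $4\|g-\frac R2u\|^2$, so it covers the usual squared prediction error.

Suppose $(u_t,\Upsilon_t)$ is given before round $t$, and let $P_C$ be the projection onto $C$. Run Optimistic Greedy Projection (OGP) with the estimate $\widehat x_t^*=R_tu_t$:
$$x_t=P_C(\widetilde x_t-\eta R_tu_t),\qquad\widetilde x_{t+1}=P_C(\widetilde x_t-\eta x_t^*),\quad x_t^*\in\partial\varphi_t(x_t).$$
Here $R_t$ is the largest root $R\geqslant0$ of
$$\|P_C(\widetilde x_t-\eta Ru_t)-\widetilde x_t\|^2=\eta^2R\,\Upsilon_t(R).\tag{5}$$
If $\Upsilon_t\equiv0$, let $x_t$ minimize $\langle u_t,\cdot\rangle$ over $C$ instead.

**Lemma 3.** *The point $x_t$ satisfies (3) with $\widetilde x=\widetilde x_t$ for every linear loss $\langle g,\cdot\rangle$, with $\psi=\omega_{u_t,\Upsilon_t}(g)$. For losses that are subdifferentiable on $C$, this version of OGP satisfies*
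$$\operatorname{regret}(z_1,\dots,z_T)\leqslant\frac{\rho(\rho+2P_T)}{2\eta}+2\eta\sum_{t=1}^T\omega_{u_t,\Upsilon_t}(x_t^*).$$

## 3 Dynamic Regret

Our main result characterizes admissibility.

**Theorem 4.** *Let $\mathscr S$ be a collection of forecasts with values in $[0,1]$.*

1. *If $A>0$ and $A\psi$ passes the two-loss test for every $(\mathcal F,\psi)\in\mathscr S$, then $\mathscr S$ is admissible with constant $18\sqrt A$.*
2. *If $\mathscr S$ is admissible with constant $\kappa$, then $2\pi\kappa^2\psi$ passes the two-loss test for every $(\mathcal F,\psi)\in\mathscr S$.*

**Remark.** Part 2 uses (1) only for static regret, on segments, against independent draws from two losses. It also holds for randomized players. Hence any term that survives these simplest games is valid for dynamic regret against all adversaries in Hilbert space.

For part 1, divide the losses by $\sqrt A$ so that $A=1$. Given Lemma 1, we can follow the ensemble construction of Ader in the form used by Meng and Liu (2022).

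### Step 1: Experts

For $i=0,1,2,\dots$, expert $e_i$ runs OPP with step size $\eta_i$ and suggests $x_t(i)$. Write $\langle w,\boldsymbol x_t\rangle=\sum_iw(i)x_t(i)$.

### Step 2: Meta-algorithm

The cost of combining the experts must also be controlled by $\psi_t$. We therefore apply $\operatorname{Opt}_t$ once more, this time to their exponentially weighted average.

### Step 3: Adaptive Trick

We restart whenever $\Psi_t$ crosses a power of four. This is the adaptive trick of Meng and Liu (2022).

> **Algorithm 1.** Set $\Psi_0=1$. In round $t$:
> 1. Put $m=\lfloor\log_4\Psi_{t-1}\rfloor$. If $m$ is new, restart the experts with $\eta_i=\rho2^{i-m-2}$, and set $\theta=2^{-m-1}/\rho$ and $\widetilde w_t(i)=2^{-i-1}$.
> 2. Receive $(\mathcal F_t,\psi_t)$ and collect the suggestions $\boldsymbol x_t$.
> 3. Play $\overline x_t=\operatorname{Opt}_t\big(\langle\widetilde w_t,\boldsymbol x_t\rangle,\ \theta\rho^2/4\big)$.
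> 4. Observe $\varphi_t$, update the experts, and set $\widetilde w_{t+1}(i)\propto\widetilde w_t(i)\,\mathrm e^{-\theta\varphi_t(x_t(i))}$.

If $T$ is known, the experts with $2^i\leqslant\sqrt{2T}$ suffice.

Verifying a new term now takes only a few lines. Let $\operatorname{Lip}$ denote the Lipschitz constant on $C$, and let $h_\sigma(\delta)=\delta^2-(\delta-\sigma)_+^2$ be the Huber penalty.

**Corollary 5.** *Let $\varphi_t$ be $\varrho$-Lipschitz, and let $\widehat\varphi_t$ be any $\varrho$-Lipschitz function known before round $t$. Then a player can guarantee*
$$\operatorname{regret}(z_1,\dots,z_T)\leqslant18\sqrt{\rho(\rho+2P_T)\Big(4\varrho^2+\sum_{t=1}^T\inf_{0<s\leqslant1}\frac{\operatorname{Lip}(\varphi_t-s\widehat\varphi_t)^2}s\Big)}.$$
*With $\delta_t=\operatorname{Lip}(\varphi_t-\widehat\varphi_t)$, the $t$-th summand is at most $\min\{\delta_t^2,\ 2h_{\operatorname{Lip}\varphi_t}(\delta_t)\}$.*

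## 4 Characteristic Terms in Normal Form

We now solve the two-loss test. Differentiability is meant in the Fréchet sense.

**Theorem 6.** *Let $X$ be open and let $(\mathcal F,\psi)$ be a forecast. Given a unit vector $u_x$ and a Young function $\Upsilon_x$ for each $x\in X$, put*
$$\Omega(\varphi)=\sup\big\{\omega_{u_x,\Upsilon_x}(\nabla\varphi(x)):\ \varphi\text{ is differentiable at }x\big\}.$$

1. *If $\psi$ passes the two-loss test, then $\psi\geqslant\Omega/52$ on $\mathcal F$ for some choice of $(u_x,\Upsilon_x)_{x\in X}$.*
2. *If $\psi\geqslant4\Omega$ on $\mathcal F$ for some choice of $(u_x,\Upsilon_x)_{x\in X}$, then $\psi$ passes the two-loss test.*

**Remark.** Theorems 4 and 6 together are the completeness of optimism. Suppose any algorithm whatsoever achieves (1). Then from each forecast one can extract, before seeing the loss, a field of predicted directions whose Young error is at most $104\pi\kappa^2\psi$. For linear losses one pair $(u,\Upsilon)$ suffices, so by Lemma 3 the step $\operatorname{Opt}_t$ can always be taken to be an OGP step, at the cost of a constant.

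## 5 Dynamic Regret on a Fixed Domain

Admissibility asks for (1) on all convex sets. On one given set, curvature of the set or of the losses can help. In this section $X=C\subset\mathbb R^d$ is compact, $q\geqslant1$, and we consider bounds of the form
$$\operatorname{regret}(z_1,\dots,z_T)\leqslant\kappa\,(\rho+P_T)^{\frac q{q+1}}\,\Psi_T^{\frac1{q+1}}.\tag{6}$$
For $\lambda>0$, let $\varphi^\lambda(z)=\min_{y\in C}\{\varphi(y)+\lambda\|y-z\|\}$. This function is convex and $\lambda$-Lipschitz on $\mathbb R^d$, and it is at most $\varphi$ on $C$. For $z,z'\in C$ put
$$m_\lambda(\varphi;z,z')=\frac{\varphi^\lambda(z)+\varphi^\lambda(z')}2-\frac{(\varphi^\lambda(z)-\varphi^\lambda(z'))^2}{4\lambda\|z-z'\|},$$
where the last term is zero if $z=z'$. Note that $m_\lambda\geqslant\min\{\varphi^\lambda(z),\varphi^\lambda(z')\}\geqslant\min_C\varphi$.

A forecast passes the *two-point test with constant $A>0$* if for all $\lambda>0$ and $z,z'\in C$ there is $x\in C$ with
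$$\varphi(x)\leqslant m_\lambda(\varphi;z,z')+A\lambda^{-q}\psi(\varphi),\qquad\forall\varphi\in\mathcal F.\tag{7}$$

**Theorem 7.** *Let $\mathscr S$ be a collection of forecasts with values in $[0,1]$. If all of them pass the two-point test with constant $A$, then (6) is attainable with $\kappa=10^5d(d+q)A^{1/(q+1)}$. Conversely, if (6) is attainable, then all of them pass with $A=336^q\kappa^{q+1}$.*

No uniform bound on the losses or on their gradients is assumed. The algorithm has the same three steps as before.

### Step 1: Experts

Fix $\overline\lambda>0$ and $\tau=1000\overline\lambda\rho$. An expert has a parameter $\lambda\leqslant\overline\lambda$. For $j\geqslant0$ put
$$\lambda_j=2^{-j/q}\lambda,\quad b_j=1000d\lambda_j,\quad R_0=5db_0,\quad R_{j+1}=R_j+3b_j,\quad\pi_j=3\cdot4^{-j-1}.$$
Since $\sum_j\lambda_j\leqslant2q\lambda$, every $R_j$ is at most $\Lambda=6000d(d+q)\lambda$.

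Let $\Phi_j(W)$ be the average of $\min_{z\in C}\{W(z)+\langle v,z\rangle\}$ over the ball $\|v\|\leqslant R_j$, and let $\Phi=\sum_j\pi_j\Phi_j$. The expert maintains $W_0=0$ and $W_t=(W_{t-1}+\varphi_t)^\Lambda$. To each $\varphi\in\mathcal F_t$ it assigns the virtual loss
$$\ell_t(\varphi)=\Phi(W_{t-1}+\varphi)-\Phi(W_{t-1})+2\sum_j\pi_j\min\big\{A\lambda_j^{-q}\psi_t(\varphi),\ \overline\lambda\rho\big\}.\tag{8}$$
The function $W_t$ is a work function. The average $\Phi_j$ is the potential behind the functional Steiner point in convex body chasing (Sellke, 2020; see also Argue et al., 2020). We estimate its curvature by integration by parts, as in Abernethy et al. (2014).

**Lemma 8.** *Suppose $(\mathcal F_t,\psi_t)$ passes (7). Let $\varphi$ have a finitely supported law on $\mathcal F_t$, and let $x^\circ$ minimize $\mathbb E\varphi^{\overline\lambda}$ over $C$. Then every expert satisfies*
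$$\mathbb E\exp\big((\varphi^{\overline\lambda}(x^\circ)-\ell_t(\varphi))/\tau\big)\leqslant1.$$

### Step 2: Meta-algorithm

For $i\geqslant0$, expert $e_i$ uses $\lambda=2^{-i}\overline\lambda$ and has virtual loss $\ell_{t,i}$. Its weight starts at $2^{-i-1}$ and follows $\widetilde w_{t+1}(i)\propto\widetilde w_t(i)\mathrm e^{-\ell_{t,i}(\varphi_t)/\tau}$. The player chooses $x_t\in C$ such that
$$\varphi(x_t)\leqslant-\tau\ln\sum_i\widetilde w_t(i)\,\mathrm e^{-\ell_{t,i}(\varphi)/\tau}+A\overline\lambda^{-q}\psi_t(\varphi),\qquad\forall\varphi\in\mathcal F_t.\tag{9}$$
Appendix H deduces from Lemma 8 that such a point exists.

### Step 3: Adaptive Trick

Let $B_m=2^{(q+1)m}$. Stage $m$ consists of the rounds with $\Psi_{t-1}\in[B_m,B_{m+1})$. Each stage restarts the procedure with $\overline\lambda=(AB_{m+1}/\rho)^{1/(q+1)}$.

As an application, we obtain dynamic regret bounds for the weak directional hints that Dekel et al. (2017) studied for static regret.

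**Corollary 9.** *Let $k\geqslant2$ and $\sigma,\varepsilon>0$. Suppose that for all $z,z'\in C$, the set $C$ contains the ball of radius $\sigma\|z-z'\|^k$ around $(z+z')/2$. Let $\varphi_t=\langle g_t,\cdot\rangle$ with $\|g_t\|\leqslant1$, and suppose a unit vector $u_t$ with $\langle g_t,u_t\rangle\geqslant\varepsilon\|g_t\|$ is known before round $t$. Then (6) is attainable with $q=k/(k-1)$, with $\Psi_T=1+\sum_t\|g_t\|^{q+1}$, and with $\kappa$ depending only on $d,k,\sigma,\varepsilon,\rho$.*

On a ball this gives $O\big((1+P_T)^{2/3}(1+\sum_t\|g_t\|^3)^{1/3}\big)$.

**Remark.** A power of $d$ is necessary in Theorem 7. Take $C=[-1,1]^d$, the losses $x\mapsto\pm x(i)$, $\psi\equiv1$ and $q=1$. The midpoint of $z$ and $z'$ satisfies (7) with $A=2$. For large $T$, uniformly random losses force static regret of order $\sqrt{dT}$. Since $\rho=2\sqrt d$, this gives $\kappa\gtrsim d^{1/4}$.

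## 6 Comparisons

The quantity $\delta_t$ in Corollary 5 is at most the largest difference between subgradients of $\varphi_t$ and $\widehat\varphi_t$. The corollary therefore gives $O(\sqrt{(1+P_T)V_T})$ for the subgradient variation of Meng and Liu (2022), without their term $D_T$ and without smoothness. It also merges $V_T$ with the Huber penalty, a combination they left open. Unlike their method and that of Zhao et al. (2024), it uses the whole loss function.

Young errors can be much smaller than these earlier terms. Suppose the losses are linear, $\|g_t\|\leqslant1$, and $g_t/\|g_t\|$ is within $\varepsilon$ of a predicted $u_t$. The third row of the table gives regret $O(\sqrt{(1+P_T)(1+\varepsilon^2T)})$ on every domain. If the norms $\|g_t\|$ are independent and uniform on $\{\frac12,1\}$, then every predicted vector errs by at least $\frac14$ with probability at least $\frac12$. Its squared errors and its Huber errors thus both sum to at least $T/32$ in expectation. For $\varepsilon=T^{-1/2}$ the bounds differ by a factor of order $\sqrt T$. The gains from directional hints in Dekel et al. (2017) and Bhaskara et al. (2020) rely on a curved or unconstrained domain.

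The test also refutes plausible terms. One might hope to ignore a prediction $u$ in exactly the rounds where it hurts, that is, to use $\psi(g)=\min\{\|g\|^2,\|g-u\|^2\}$. For a unit vector $u$, the gradients $u$ and $-\varepsilon u$ conflict with slopes $1$ and $\varepsilon$. The test for $A\psi$ then requires $A\varepsilon\geqslant1+\varepsilon$ for all small $\varepsilon$. So no algorithm attains this term.

For exp-concave losses, the order $q=2$ has been studied by Baby and Wang (2021), Zhang et al. (2025), Wang et al. (2026) and Li et al. (2026). The last paper gives an efficient algorithm with the optimal power of $d$, up to logarithms in $T$. Theorem 7 has a worse power of $d$, but its condition is necessary as well as sufficient, and it covers arbitrary losses and data-dependent terms.

## 7 Conclusions and Future Work

Two losses on a segment decide whether an additive term can replace $T$ in the dynamic regret bound. Every term that can do so dominates a Young error for a predicted direction. On a fixed finite-dimensional domain, two reference points decide the same question for every order $q\geqslant1$.

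Our converses concern terms that are sums over rounds and whose forecasts may recur. They do not cover terms that depend on the reference strategies, or arbitrary functionals of the whole loss sequence. For general forecasts, (3) and (9) are convex feasibility problems that may have infinitely many constraints, and we do not claim that they can be solved efficiently. Classifying the terms attainable for nonlinear losses with one subgradient per round remains open, as does the right power of $d$ in Theorem 7.

## A Proof of Lemma 1

We need a standard minimax fact and a gradient form of the test.

**Lemma 10.** *Let $\mathcal K$ be a family of continuous convex functions on $C$. If $\inf_C\mathbb Ek\leqslant0$ for every finitely supported law on $\mathcal K$, then some $x\in C$ has $k(x)\leqslant0$ for all $k\in\mathcal K$.*

*Proof.* Fix $k_1,\dots,k_n$ and $\varepsilon>0$. The convex set $\{t\in\mathbb R^n:\exists x\in C\ \forall i,\ t_i\geqslant k_i(x)\}$ meets $(-\infty,\varepsilon)^n$. Otherwise a separating hyperplane would give a law with $\mathbb Ek\geqslant\varepsilon$ on $C$. Thus the weakly compact sets $\{x\in C:k(x)\leqslant\varepsilon\}$, for $k\in\mathcal K$ and $\varepsilon>0$, have the finite intersection property. ∎

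**Lemma 11.** *Let $\psi$ pass (2). Let $V$ be a closed affine subspace, and let $p$ be interior to $X\cap V$ relative to $V$. Suppose the restrictions of $\varphi,\varphi'\in\mathcal F$ to $V$ have gradients $r\nu$ and $r'\nu'$ at $p$, where $r,r'>0$ and $\|\nu\|=\|\nu'\|=1$. Then*
$$(r+r')\|\nu-\nu'\|^2\leqslant4\Big(\frac{\psi(\varphi)}r+\frac{\psi(\varphi')}{r'}\Big).$$

*Proof.* Assume $\delta=\|\nu-\nu'\|>0$. In the direction $(\nu-\nu')/\delta$, the derivatives at $p$ are $r\delta/2$ and $-r'\delta/2$. One-sided derivatives of a convex function on a line are continuous at points of differentiability. So the losses conflict with any slopes below $r\delta/2$ and $r'\delta/2$. Apply (2) and pass to the limit. ∎

*Proof of Lemma 1.* Let $\varphi$ have a finitely supported law, and let $y=y_\varphi$ attain the minimum in (3). Put $\overline y=\mathbb Ey$. We show that
$$\inf_C\mathbb E\varphi-\mathbb E\varphi(y)\leqslant2\sqrt{\mathbb E\psi\cdot\mathbb E\|y-\overline y\|^2}.\tag{10}$$
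The right side is at most $2\eta\mathbb E\psi+\mathbb E\|y-\widetilde x\|^2/(2\eta)$, so Lemma 10 then finishes the proof.

We prove (10) for arbitrary points $y_\varphi\in C$. Let $D$ be their convex hull and $V$ their affine hull. We may assume $\dim V\geqslant1$. By continuity we may first contract the points slightly toward $\overline y$. Then $D$ has a neighborhood in $V$ that lies in $C$ and on which all losses in the support are $L$-Lipschitz, for some $L>0$. Gradients below are taken in $V$, and they exist almost everywhere.

Fix a small $\varepsilon\in(0,L]$ and put $\psi_\varepsilon=\psi+\varepsilon L$. For each loss, define at almost every point of this neighborhood
$$(s,\nu)=\begin{cases}\big(1/\|\nabla\varphi\|,\ \nabla\varphi/\|\nabla\varphi\|\big),&\|\nabla\varphi\|\geqslant\varepsilon,\\(1/\varepsilon,\ 0),&\text{otherwise.}\end{cases}$$
With primes denoting a second loss at the same point,
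$$\Big(\frac1s+\frac1{s'}\Big)\|\nu-\nu'\|^2\leqslant4(s\psi_\varepsilon+s'\psi_\varepsilon').\tag{11}$$
If both gradients have norm at least $\varepsilon$, this follows from Lemma 11. Otherwise the left side is at most $2L$ and the right side is at least $4L$.

For $x\in D$, let $(\overline s,\overline\nu)$ be the average of $(s,\nu)$ over the ball of radius $\varepsilon$ around $x$ in $V$, and put $r=1/\overline s$. These quantities are continuous in $x$. The left side of (11) is jointly convex in $(s,s',\nu,\nu')$ and the right side is linear, so (11) holds for the averages. Multiplying by $rr'$ gives
$$rr'(r+r')\|\overline\nu-\overline\nu'\|^2\leqslant4(r'\psi_\varepsilon+r\psi_\varepsilon').\tag{12}$$
At almost every point $p$ of the ball, convexity gives
$$\varphi(x)-\varphi(y)\leqslant\langle\nu(p)/s(p),x-y\rangle+(2L+\rho)\varepsilon.$$
Multiply by $s(p)$, average over $p$, and divide by $\overline s$:
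$$\varphi(x)-\varphi(y)\leqslant r\langle\overline\nu,x-y\rangle+(2L+\rho)\varepsilon.\tag{13}$$

By Brouwer's theorem, the map $x\mapsto\mathbb E[ry]/\mathbb Er$ has a fixed point $x\in D$. At this point put $\nu^\circ=\mathbb E[r\overline\nu]/\mathbb Er$. Since $\mathbb E[r(x-y)]=0$ and $\mathbb E[r(\overline\nu-\nu^\circ)]=0$,
$$\mathbb E\,r\langle\overline\nu,x-y\rangle=\mathbb E\,r\langle\overline\nu-\nu^\circ,\overline y-y\rangle\leqslant\sqrt{\mathbb E\,r^2\|\overline\nu-\nu^\circ\|^2\cdot\mathbb E\|y-\overline y\|^2}.$$
Let $\varphi'$ be an independent copy of $\varphi$. Jensen's inequality, symmetry and (12) give
$$\mathbb E\,r^2\|\overline\nu-\nu^\circ\|^2\leqslant\frac{\mathbb E\,r^2r'\|\overline\nu-\overline\nu'\|^2}{\mathbb Er}=\frac{\mathbb E\,rr'(r+r')\|\overline\nu-\overline\nu'\|^2}{2\,\mathbb Er}\leqslant4\,\mathbb E\psi_\varepsilon.$$
Take expectations in (13) and let $\varepsilon\to0$ to obtain (10). ∎

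## B Proof of Lemma 2

The objective defining $\widetilde x_{t+1}$ is $1/\eta$-strongly convex. Together with (3), this gives
$$\varphi_t(x_t)-\varphi_t(z_t)\leqslant\frac{\|z_t-\widetilde x_t\|^2-\|z_t-\widetilde x_{t+1}\|^2}{2\eta}+2\eta\psi_t(\varphi_t).$$
Sum over $t$, using $\|z_1-\widetilde x_1\|\leqslant\rho$ and $\|z_t-\widetilde x_t\|^2-\|z_{t-1}-\widetilde x_t\|^2\leqslant2\rho\|z_t-z_{t-1}\|$. ∎

## C Proof of Lemma 3

Drop the index $t$. The case $g=0$ is trivial. If $\Upsilon\equiv0$, then $\omega_{u,\Upsilon}(g)$ is finite only for $g\in\mathbb R_+u$, and $x$ minimizes those losses. Otherwise $R\Upsilon(R)\to\infty$. As $R=0$ solves (5), a largest root exists.

For any $R>0$, put $x=P_C(\widetilde x-\eta Ru)$ and $w=(\widetilde x-x)/(\eta R)$. The projection inequality says that $\langle u-w,x-y\rangle\leqslant0$ for $y\in C$. Write $g=r(u+e)$ with $r=\|g\|$. Then
$$\begin{aligned}\langle g,x-y\rangle-\frac{\|y-\widetilde x\|^2}{2\eta}&\leqslant r\langle e+w,\widetilde x-y-\eta Rw\rangle-\frac{\|y-\widetilde x\|^2}{2\eta}\\&\leqslant\frac{\eta r^2}2\|e+w\|^2-\eta rR\langle e+w,w\rangle\\&=\frac{\eta r}2\Big[(r-R)\|e+w\|^2+R\|e\|^2-R\|w\|^2\Big].\end{aligned}$$
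At a positive root of (5) we have $\|w\|^2=\Upsilon(R)/R$. If $r\leqslant R$, the bracket is at most $R\|e\|^2-\Upsilon(R)\leqslant\Upsilon^*(\|e\|^2)$. If $r>R$, then $r\|w\|^2\leqslant\Upsilon(r)$ by convexity, and the bracket is at most
$$2r\|e\|^2+2r\|w\|^2\leqslant4\Upsilon(r)+2\Upsilon^*(\|e\|^2).$$
Both cases give (3). If the largest root is $0$, then $\|w\|^2<\Upsilon(R)/R$ for all $R>0$. The second case then applies to every $R\in(0,r)$, and we let $R\to0$.

The regret bound is the calculation of Appendix B for the linear losses $\langle x_t^*,\cdot\rangle$. ∎

## D Proof of Theorem 4

*Part 1.* Take $A=1$. Let $o=\langle\widetilde w_t,\boldsymbol x_t\rangle$ and $y=\langle\widetilde w_{t+1},\boldsymbol x_t\rangle$, where $\widetilde w_{t+1}$ is taken before any restart. Then $\|y-o\|\leqslant\frac\rho2\|\widetilde w_{t+1}-\widetilde w_t\|_1$. By the inequalities of Jensen and Pinsker,
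$$\begin{aligned}-\frac1\theta\ln\sum_i\widetilde w_t(i)\mathrm e^{-\theta\varphi_t(x_t(i))}&=\sum_i\widetilde w_{t+1}(i)\varphi_t(x_t(i))+\frac{\mathrm{KL}(\widetilde w_{t+1}\|\widetilde w_t)}\theta\\&\geqslant\varphi_t(y)+\frac{2\|y-o\|^2}{\theta\rho^2}\\&\geqslant\varphi_t(\overline x_t)-\frac{\theta\rho^2}2\psi_t(\varphi_t),\end{aligned}$$
where the last step is (3). Over a stage, the left side sums to at most the loss of $e_i$ plus $(i+1)\ln2/\theta$.

In stage $m$ the values $\psi_t(\varphi_t)$ sum to at most $4^{m+1}$. Let $p=\sqrt{1+2P_T/\rho}$ and choose $i$ with $2^i\leqslant p<2^{i+1}$, so that $i+1\leqslant p$. By Lemma 2, the regret in stage $m$ is at most
$$\frac{\rho^2p^2}{2\eta_i}+2\eta_i4^{m+1}+\frac{(i+1)\ln2}\theta+\frac{\theta\rho^2}24^{m+1}\leqslant(4+2+2+1)\rho p\,2^m.$$
Summing over the stages, all of which have $4^m\leqslant\Psi_T$, gives $18\rho p\sqrt{\Psi_T}$.

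*Part 2.* Let $\varphi_1,\varphi_2\in\mathcal F$ conflict with slopes $a,b$ in the direction $v$. Choose an interior point $x_0$ of the segment where both restrictions are differentiable. Increasing $a$ and $b$ strengthens (2), so we may assume that the derivatives at $x_0$ are exactly $a$ and $-b$. Let $C=[x_0,x_0+\rho v]$ with $\rho$ small.

Repeat the forecast, and draw $\varphi_1$ or $\varphi_2$ independently with probabilities $\frac b{a+b}$ and $\frac a{a+b}$. The derivative $\xi_t\in\{a,-b\}$ at $x_0$ has mean $0$ and variance $ab$. On $C$, each loss is within $o(\rho)$ of its tangent at $x_0$. Hence any player has expected regret at least
$$\rho\,\mathbb E\Big(-\sum_t\xi_t\Big)_+-T\cdot o(\rho)$$
against the better endpoint. By (1) and Jensen's inequality, this is at most $\kappa\rho\sqrt{1+T\,\mathbb E\psi}$.

Divide by $\rho$ and let $\rho\to0$. Then divide by $\sqrt T$ and let $T\to\infty$. The central limit theorem and uniform integrability give
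$$\frac{ab}{2\pi}\leqslant\kappa^2\,\frac{b\,\psi(\varphi_1)+a\,\psi(\varphi_2)}{a+b},$$
which is (2) for $2\pi\kappa^2\psi$. ∎

## E Proof of Corollary 5

Take $X=C$ and $\psi(\varphi)=\inf_{0<s\leqslant1}\operatorname{Lip}(\varphi-s\widehat\varphi)^2/s$, which is at most $4\varrho^2$. Let $\varphi_1,\varphi_2$ conflict with slopes $a,b$, and let $c$ be the slope of the chord of $\widehat\varphi$ over the segment. Then
$$\frac{\operatorname{Lip}(\varphi_1-s\widehat\varphi)^2}s\geqslant\frac{(a-sc)_+^2}s\geqslant\frac{a^2-2asc}s\geqslant a^2-2ac.$$
So $\psi(\varphi_1)/a\geqslant a-2c$, and likewise $\psi(\varphi_2)/b\geqslant b+2c$. Adding gives (2). Apply Theorem 4 to $\psi/(4\varrho^2)$ with $A=4\varrho^2$.

For the last claim, put $\sigma=\operatorname{Lip}\varphi$ and $\delta=\operatorname{Lip}(\varphi-\widehat\varphi)$. Then $\operatorname{Lip}(\varphi-s\widehat\varphi)\leqslant(1-s)\sigma+s\delta$. The choice $s=1$ gives $\delta^2$, which is at most $2h_\sigma(\delta)$ when $\delta\leqslant2\sigma$. When $\delta>2\sigma$, letting $s\to\sigma/(\delta-\sigma)$ gives $4\sigma(\delta-\sigma)\leqslant2h_\sigma(\delta)$. ∎

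## F Proof of Theorem 6

*Part 1.* Fix $x$, and consider the losses in $\mathcal F$ that have a nonzero gradient $r\nu$ at $x$, where $\|\nu\|=1$. If there are none, any choice works. Put $k=\psi(\varphi)/r$ and $\sigma=\sqrt{k/r}$. By Lemma 11, any two of these losses satisfy
$$(r+r')\|\nu-\nu'\|^2\leqslant4(k+k'),\qquad\text{hence}\qquad\|\nu-\nu'\|\leqslant2\max\{\sigma,\sigma'\}.$$
If $\inf\sigma>0$, let $u$ be the direction of a loss with $\sigma\leqslant\frac32\inf\sigma$. If $\inf\sigma=0$, the directions along a sequence with $\sigma\to0$ form a Cauchy sequence, and we let $u$ be its limit. In both cases $u$ is a unit vector with $\|\nu-u\|\leqslant3\sigma$ for every loss.

Put $\alpha=\|\nu-u\|^2$, so that $r\alpha\leqslant9k$. For any two losses,
$$r\alpha'\leqslant2r\|\nu-\nu'\|^2+2r\alpha\leqslant26(k+k').\tag{14}$$
Define $\Upsilon(R)=\sup_{\varphi'}(R\alpha'-26k')_+$. This is a Young function, and it is finite because $\alpha'\leqslant4$. By (14), $\Upsilon(r)\leqslant26k$. By construction, $\Upsilon^*(\alpha)\leqslant26k$. Therefore $\omega_{u,\Upsilon}(r\nu)\leqslant52rk=52\psi(\varphi)$.

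*Part 2.* Let $\varphi,\varphi'$ conflict with slopes $a,b$ on $[x_0-lv,x_0+lv]$. A continuous convex function on an open convex subset of a Hilbert space is differentiable on a dense $G_\delta$ set (Asplund, 1968). So there are points $x$ arbitrarily close to $x_0$ at which both losses have gradients, say $r\nu$ and $r'\nu'$. As $x\to x_0$, convexity and continuity give
$$a_x:=r\langle\nu,v\rangle\geqslant\frac{\varphi(x)-\varphi(x-lv)}l\geqslant a-o(1),$$
and similarly $b_x:=-r'\langle\nu',v\rangle\geqslant b-o(1)$. In particular both are positive for $x$ near $x_0$.

Let $\delta=\|\nu-\nu'\|$. Define $k,k',\alpha,\alpha'$ as above with $u=u_x$, and suppose $r\geqslant r'$, the other case being symmetric. Young's inequality and $\psi\geqslant4\Omega$ give
$$r\delta^2\leqslant2r\alpha+2r\alpha'\leqslant4\Upsilon_x(r)+2\Upsilon_x^*(\alpha)+2\Upsilon_x^*(\alpha')\leqslant k+k'.$$
Since $a_x/r+b_x/r'\leqslant\delta$,
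$$\frac{\psi(\varphi)}{a_x}+\frac{\psi(\varphi')}{b_x}\geqslant\frac{k+k'}\delta\geqslant r\delta\geqslant a_x+b_x.$$
Letting $x\to x_0$ gives (2). ∎

## G Proof of Lemma 8

Write $W=W_{t-1}$. The claim is continuous in $W$ for the uniform norm, so we may assume that $W$ is strongly convex. Then the minimizer $z(v)$ of $W+\langle v,\cdot\rangle$ over $C$ is Lipschitz in $v$. It is the gradient of the minimum value, which is concave in $v$. Hence $-Dz(v)$ is symmetric and positive semidefinite almost everywhere.

**Notation.** Put $f=\varphi^{\overline\lambda}$, $f_j=\varphi^{\lambda_j}$ and $F=\mathbb Ef(x^\circ)$. Put
$$c_j=\min\{A\lambda_j^{-q}\psi_t(\varphi),\overline\lambda\rho\},\qquad\gamma_j=\mathbb Ec_j.$$
Projecting onto $C$ does not increase $f_j$, so $\mathbb Ef_j$ has a global minimizer $x_j\in C$. Denote the minimum by $F_j$. By the subdifferential sum rule there are $g_j\in\partial f_j(x_j)$ with $\mathbb Eg_j=0$, and they satisfy $\|g_j\|\leqslant\lambda_j$. Let
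$$\beta_j=f_j-f_j(x_j)-\langle g_j,\cdot-x_j\rangle,\qquad\mathcal E_j=\mathbb E\beta_j=\mathbb Ef_j-F_j.$$
The function $\beta_j$ is convex and takes values in $[0,2\lambda_j\rho]$ on $C$.

**Consequences of the test.** On $C$ we have $f\leqslant\varphi$ and $f\leqslant\min_C\varphi+\overline\lambda\rho$. So (7) implies
$$F\leqslant\mathbb E\,m_{\lambda_j}(\varphi;z,z')+\gamma_j,\qquad\forall z,z'\in C.$$
Taking $z=z'=x_j$ and using $f_j\leqslant f$, we get
$$0\leqslant\mathcal E_j(x^\circ)\leqslant F-F_j\leqslant\gamma_j.\tag{15}$$
For general $z,z'$, put $r=\|z-z'\|$ and $\Delta=f_j(z)-f_j(z')$. The same inequality gives
$$\mathbb E\Delta^2\leqslant\lambda_jr\big(4\gamma_j+2\mathcal E_j(z)+2\mathcal E_j(z')\big).$$
The numbers $\Delta$ and $\langle g_j,z-z'\rangle$ lie in $[-\lambda_jr,\lambda_jr]$ and differ by at most $\beta_j(z)+\beta_j(z')$. Therefore
$$\mathbb E\langle g_j,z-z'\rangle^2\leqslant4\lambda_j\|z-z'\|\big(\gamma_j+\mathcal E_j(z)+\mathcal E_j(z')\big).\tag{16}$$
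Finally, $\lambda\mapsto\varphi^\lambda(z)$ is concave and nondecreasing, so $f_j-f_{j+1}\leqslant2(f_{j+1}-f_{j+2})$. With $F\geqslant F_j\geqslant F_{j+1}$ and (15), this gives
$$\mathcal E_j\leqslant3\mathcal E_{j+1}+2\gamma_{j+2}.\tag{17}$$

**Decomposition.** Let $K_j$ and $U_j$ be the balls around $0$ of radii $R_j$ and $R_j+2b_j$. Then $K_j\subset U_j\subset K_{j+1}$, and their volumes satisfy $|K_{j+1}|\leqslant(1+\frac3{5d})^d|K_j|\leqslant2|K_j|$.

Let $Z_j\subset C$ be the set of averages of $z(v)$ under probability densities on $U_j$ that are bounded by $2/|U_j|$. Put $e_j=\sup_{Z_j}\mathcal E_j$. The uniform average $y_j$ of $z(v)$ over $K_j$ belongs to $Z_j$. Identifying $g_j$ with a linear function, define
$$Q_j=\Phi_j(W)+\langle g_j,y_j\rangle-\Phi_j(W+g_j),\qquad G_j=\Phi_j(W+g_j+\beta_j)-\Phi_j(W+g_j).$$
Then $0\leqslant Q_j\leqslant\lambda_j\rho$ and $0\leqslant G_j\leqslant2\lambda_j\rho$. Since $\varphi\geqslant f_j$ on $C$,
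$$f(x^\circ)-\Phi_j(W+\varphi)+\Phi_j(W)\leqslant N_j+J_j-G_j,\tag{18}$$
where
$$N_j=\langle g_j,x^\circ-y_j\rangle,\qquad J_j=f(x^\circ)-f_j(x^\circ)+\beta_j(x^\circ)+Q_j\in[0,4\overline\lambda\rho].$$
By (15) and (16),
$$\mathbb EN_j=0,\qquad\mathbb EN_j^2\leqslant4\overline\lambda\rho(2\gamma_j+e_j),\qquad\mathbb EJ_j\leqslant\gamma_j+\mathbb EQ_j.\tag{19}$$

**Upper bound on $Q_j$.** Let $\chi$ be the radial function that equals $1$ up to radius $R_j+b_j$, vanishes outside $U_j$, and is linear in the radius in between. Put
$$\Gamma=\frac1{|K_j|}\int\chi(v)\,(-Dz(v))\,dv.$$
Since $\|g_j\|\leqslant b_j$, Taylor's formula with integral remainder gives $Q_j\leqslant\frac12\langle g_j,\Gamma g_j\rangle$.

Let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue $a>0$. We have $|b_j\partial_u\chi|\leqslant1$ and $\int\partial_u\chi=0$, so the points
$$p^\pm=\frac1{|U_j|}\int_{U_j}z(v)\big(1\pm b_j\partial_u\chi(v)\big)dv$$
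belong to $Z_j$. Integration by parts gives $p^+-p^-=2b_j\frac{|K_j|}{|U_j|}au$, which has norm at least $b_ja$. By (16),
$$a\,\mathbb E\langle g_j,u\rangle^2\leqslant\frac{4\lambda_j}{b_j}(\gamma_j+2e_j).$$
Summing over an eigenbasis yields
$$\mathbb EQ_j\leqslant0.002\,(\gamma_j+2e_j).\tag{20}$$

**Lower bound on $G_{j+1}$.** Fix $p\in Z_j$ and $h\in\partial f_{j+1}(p)$, and write $g=g_{j+1}$. The affine function $l=\beta_{j+1}(p)+\langle h-g,\cdot-p\rangle$ is a minorant of $\beta_{j+1}$. The minimum of $W+g+v+l$ is attained at $z(v+h)$. Since also $\beta_{j+1}\geqslant0$,
$$\min_C(W+g+v+\beta_{j+1})-\min_C(W+g+v)\geqslant l(z(v+h))_+.$$
Average over $v\in K_{j+1}$. As $\|h\|\leqslant b_j$, the set $K_{j+1}+h$ contains $U_j$, so
$$G_{j+1}\geqslant\frac1{2|U_j|}\int_{U_j}l(z(v))_+\,dv\geqslant\frac{l(p)}4=\frac{\beta_{j+1}(p)}4.$$
Take expectations and use (17):
$$e_j\leqslant12\,\mathbb EG_{j+1}+2\gamma_{j+2}.\tag{21}$$

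**Conclusion.** Let $N,J,G,c,e$ denote the $\pi$-weighted sums over $j$, and put $M=\mathbb EG+\mathbb Ec$. Since $\pi_j=4\pi_{j+1}$, (21) gives $e\leqslant48M$. Then (19) and (20) give
$$\mathbb EN^2\leqslant200\overline\lambda\rho M,\qquad\mathbb EJ\leqslant\mathbb Ec+0.2M.$$
By (8) and (18), $f(x^\circ)-\ell_t(\varphi)\leqslant S:=N+J-(G+2c)$. We have $|S|\leqslant\tau$ and $\mathbb ES\leqslant-0.8M$. Both $J$ and $G+2c$ lie in $[0,4\overline\lambda\rho]$, so
$$\mathbb ES^2\leqslant3\,\mathbb EN^2+12\overline\lambda\rho\,\mathbb E(J+G+2c)\leqslant648\overline\lambda\rho M\leqslant0.8\tau M.$$
Since $\mathrm e^s\leqslant1+s+s^2$ for $|s|\leqslant1$, we get $\mathbb E\mathrm e^{S/\tau}\leqslant1$. ∎

## H Proof of Theorem 7

*Sufficiency.* Let $L_t(\varphi)$ be the first term on the right of (9). For any finitely supported law, Lemma 8 and Jensen's inequality give $\mathbb E[\varphi^{\overline\lambda}(x^\circ)-L_t(\varphi)]\leqslant0$. The test (7) at $\overline\lambda$ with $z=z'=x^\circ$ then gives a point that satisfies (9) in expectation. By Lemma 10, $x_t$ exists.

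Consider one stage, with its rounds numbered from $1$, and one expert with parameter $\lambda$. We use three facts about its potential.

- For $\|v\|\leqslant\Lambda$ we have $\min_C(W^\Lambda+v)=\min_C(W+v)$. Hence $\Phi(W_t)=\Phi(W_{t-1}+\varphi_t)$.
- By symmetry of the balls, $\Phi(W)\leqslant\min_CW$ and $\Phi(0)\geqslant-\Lambda\rho$.
- By induction, $\min_CW_t\leqslant\sum_{s\leqslant t}\varphi_s(z_s)+\Lambda P_T$.

In stage $m$ the values $\psi_t(\varphi_t)$ sum to at most $B=B_{m+1}$. Since $\sum_j\pi_j2^j=\frac32$, it follows that
$$\sum_t\ell_t(\varphi_t)\leqslant\sum_t\varphi_t(z_t)+\Lambda(\rho+P_T)+3AB\lambda^{-q}.$$
Also $\sum_tL_t(\varphi_t)\leqslant\sum_t\ell_{t,i}(\varphi_t)+\tau(i+1)\ln2$ for each $i$.

Let $p=(1+P_T/\rho)^{1/(q+1)}$ and choose $i$ with $2^i\leqslant p<2^{i+1}$. Using $AB\overline\lambda^{-q}=\overline\lambda\rho$ and $i+1\leqslant p^q$, the regret in the stage is at most
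$$\big(12000d(d+q)+3+1000+1\big)\,\overline\lambda\rho p^q.$$
Here $\overline\lambda\rho p^q=2^{m+1}A^{1/(q+1)}(\rho+P_T)^{q/(q+1)}$. The factors $2^{m+1}$ sum over the stages to at most $4\Psi_T^{1/(q+1)}$, which proves (6).

*Necessity.* Fix a forecast, a finitely supported law on it, $\lambda>0$ and $z,z'\in C$. Repeat the forecast and draw the losses independently. Put $r=\|z-z'\|$ and $\lambda'=\lambda/336$. We construct, for arbitrarily large $T$, a random sequence $\overline z_t\in\{z,z'\}$ whose path length $\overline P$ satisfies
$$\mathbb E\Big[\sum_t\varphi_t^\lambda(\overline z_t)+\lambda'\overline P\Big]\leqslant T\,\mathbb E\,m_\lambda(\varphi;z,z').\tag{22}$$
If $\varphi^\lambda(z)=\varphi^\lambda(z')$ almost surely, take $\overline z_t\equiv z$. Otherwise put
$$\xi=\frac{\varphi^\lambda(z)-\varphi^\lambda(z')}{\lambda r}\in[-1,1],\qquad v=\mathbb E\xi^2,\qquad n=\Big\lceil\frac1{28v}\Big\rceil.$$
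Let $S$ be a sum of $n$ independent copies of $\xi$. We claim that $\mathbb E|S|\geqslant\frac23nv$. This is clear if $n=1$ or $|\mathbb E\xi|\geqslant v$. In the remaining case $nv\leqslant\frac1{14}$, and expanding the powers gives
$$\mathbb ES^2\geqslant nv,\qquad\mathbb ES^4\leqslant nv+14(nv)^2\leqslant2nv.$$
The claim then follows from $|s|\geqslant s^2-\frac4{27}s^4$. As $nv\geqslant\frac1{28}$, we obtain $\frac12\mathbb E|S|\geqslant\frac14nv+\frac1{336}$.

Let $n$ divide $T$. In each block of $n$ rounds, let $\overline z_t$ be the better of $z$ and $z'$ for the losses $\varphi_t^\lambda$. Its expected loss on the block is at most $n\,\mathbb Em_\lambda-\lambda'r$, and the block adds at most $r$ to $\overline P$. This proves (22).

Now let $z_t$ attain the minimum defining $\varphi_t^\lambda(\overline z_t)$. Then $P_T\leqslant\overline P+2\sum_t\|z_t-\overline z_t\|$. Since $2\lambda'\leqslant\lambda$, (22) gives
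$$\mathbb E\Big[\sum_t\varphi_t(z_t)+\lambda'P_T\Big]\leqslant T\,\mathbb Em_\lambda.$$
By the weighted arithmetic-geometric mean inequality, the right side of (6) is at most $\lambda'(\rho+P_T)+\kappa^{q+1}\lambda'^{-q}\Psi_T$. The player's expected loss is at least $T\min_C\mathbb E\varphi$. Dividing by $T$ and letting $T\to\infty$ gives
$$\min_C\mathbb E\varphi\leqslant\mathbb E\,m_\lambda(\varphi;z,z')+336^q\kappa^{q+1}\lambda^{-q}\,\mathbb E\psi.$$
Lemma 10 turns this into (7). ∎

## I Proof of Corollary 9

Given $z,z'$ at distance $r$, take $x=(z+z')/2-\sigma r^ku_t\in C$. If $\lambda\geqslant\|g\|$, then $\varphi^\lambda=\varphi$ on $C$, and
$$\varphi(x)-m_\lambda(\varphi;z,z')\leqslant\|g\|\Big(\frac{\|g\|r}{4\lambda}-\varepsilon\sigma r^k\Big)\leqslant(\varepsilon\sigma)^{1-q}\lambda^{-q}\|g\|^{q+1}.$$
If $\lambda<\|g\|$, the left side is at most $\rho\|g\|\leqslant\rho\lambda^{-q}\|g\|^{q+1}$. So (7) holds with $\psi=\|g\|^{q+1}$ and $A=\max\{\rho,(\varepsilon\sigma)^{1-q}\}$, and Theorem 7 applies. ∎
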